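# Estimating the SI Infection Rate from a Single Snapshot: Tight Limits Assuming Local Pseudorandom Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph diffusion models describe the spread of diseases, rumors and malware. Methods that reconstruct an outbreak from one snapshot often begin by estimating its infection rate. Qiu et al. (KDD 2023) argue that computational hardness makes error in this step unavoidable, but their theorem concerns only the likelihood maximizer, at an exponentially small tolerance. We determine how large this error can be for the *true* rate, when the snapshot is drawn from the SI model on a worst-case graph.

Our lower bounds assume that a pseudorandom generator of constant locality exists. We construct graphs with $n$ nodes and timespan $4$ whose snapshot determines the rate to relative error $n^{-1/2+\epsilon}$, which is the best possible exponent up to $\epsilon$. Nevertheless: (a) with one known source, a polynomial-time estimator learns essentially no more than it would from *one exponential waiting time*; and (b) with one uniformly random source, it learns essentially nothing over any fixed multiplicative range of rates.

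Bound (a) is tight. Whenever the sources are known and the rate can be estimated accurately with unlimited computation, a near-linear-time counting method matches the waiting-time benchmark for interval estimation. For example, the best probability of trapping the rate in an interval of ratio $2$ that can be guaranteed efficiently on such instances is $1/4$, up to arbitrarily small slack. Under the same assumption, history reconstruction can be trivial when the rate is given and intractable when it is not.

## 1 Introduction

An outbreak on a network is often noticed only after it has spread. The analyst then knows who is infected now, but not when they were infected or how contagious the process is. Qiu et al. [1] formalized recovery of the past from this information as the DASH problem. Their method, DITTO, first fits the diffusion parameters and then estimates infection times under the fitted model.

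The design of DITTO rests on the premise that parameter error is computationally unavoidable. The supporting result, Theorem 2 of [1], shows that locating the SIR likelihood maximizer is NP-hard. Its tolerance is exponentially small. Its initial distribution concentrates on minimum dominating sets, so even simulating that model is hard. It therefore leaves open whether limited computation costs any statistical accuracy under an ordinary initial distribution.

Settling this question involves three challenges. **(i) Typical data.** The snapshot is produced by the diffusion, so a reduction cannot choose it. **(ii) A shared rate.** Every edge transmits with the same probability, so any partly infected region of a construction threatens to reveal that probability. **(iii) Monotonicity.** A higher rate infects more nodes. Two statistically distinguishable rates are consequently never indistinguishable in the usual cryptographic sense.

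We show that, in the worst case, monotonicity accounts for everything an efficient interval estimator can achieve. Our results concern the SI model, and all computational lower bounds assume a local pseudorandom generator.

- **Lower bounds.** A snapshot can determine the rate almost as accurately as any complete history could, yet be worth only one waiting time to an efficient observer who knows the source (Theorem 1). If the source is uniformly random, it can be worth almost nothing (Theorem 3).
- **Matching method.** On every accurately estimable instance with known sources, our method TALLY attains the optimal success probability up to arbitrarily small slack (Theorem 7). This guarantee needs no cryptographic assumption.
- **Consequence for DASH.** Withholding the rate can turn an easy reconstruction problem into an intractable one, although the snapshot determines the rate (Theorem 4).

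## 2 Problem Definition

### 2.1 Preliminaries

**The SI model.** The graph is undirected, with $n$ nodes and $m$ edges. The *sources* are infected at time $0$. At each step, every infected node infects each susceptible neighbor independently with probability $\beta$, and infection is permanent. The *snapshot* $\boldsymbol y_T$ records which nodes are infected at time $T$. The *hitting time* $h_u$ is the infection time of node $u$, capped at $T+1$.

We parameterize the model by the *rate* $\lambda:=-\ln(1-\beta)$ and write $P_\lambda$ for its law. A node with $k$ infected neighbors stays susceptible for one more step with probability $e^{-\lambda k}$. An interval of ratio $Q$ for $\lambda$ gives one of ratio at most $Q$ for $\beta$. In our lower bounds, $\beta/\lambda\to1$.

Throughout, $E$ is an exponential variable of mean $1$, and $\mathrm{TV}$ is total variation distance.

**Efficient procedures.** A procedure is *efficient* if it is computed by randomized circuits of size polynomial in $n$. The circuits may depend arbitrarily on the graph, so trained networks of polynomial size and precision are included.

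Consider two sequences of snapshot distributions, each depending on a parameter $r$. They are *$\epsilon$-indistinguishable* if, for every polynomial size bound, the acceptance probabilities of any circuit of that size differ by at most $\epsilon+o(1)$, uniformly over the circuit and $r$.

**Assumption 1 (Local pseudorandom generator).** *There are a constant $d$ and maps $G_\kappa:\{0,1\}^\kappa\to\{0,1\}^{\kappa+1}$ in which each output bit depends on at most $d$ input bits. Polynomial-size circuits distinguish the image of a uniform input from a uniform string with advantage only $\kappa^{-\omega(1)}$.*

Applebaum, Ishai and Kushilevitz [2] obtain such a generator, with $d=4$, from any pseudorandom generator in $\mathrm{NC}^1$. Assumption 1 thus follows from the standard hardness assumptions for factoring, discrete logarithms or lattice problems.

### 2.2 Problem Statement

An *instance* consists of a graph, a timespan, a distribution of the source set, and a range $[\lambda_-,\lambda_+]\subset(0,\infty)$. The sources are *known* if their distribution is a point mass.

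**Problem 1 (Rate estimation with ratio $Q>1$).** ***Input:*** *an instance and a snapshot drawn from $P_\lambda$, where $\lambda\in[\lambda_-,\lambda_+]$ is unknown.* ***Output:*** *a number $\ell$. The estimator succeeds if $\ell\le\lambda\le Q\ell$.*

Some instances, such as graphs without edges, carry no information about $\lambda$. To isolate the cost of computation, we call an instance *$\delta$-estimable* if some function $\widehat\lambda$ of the snapshot, not necessarily efficient, satisfies
$$P_\lambda\big[|\widehat\lambda/\lambda-1|\le\delta\big]>1-\delta\qquad\text{for all }\lambda\in[\lambda_-,\lambda_+].$$

Our benchmark is an observer who sees a single waiting time $x=E/\lambda$. The output $\ell=a/x$ succeeds when $a\le E\le Qa$. The best choice of $a$ gives success probability
$$A(Q):=\max_{a>0}\big(e^{-a}-e^{-Qa}\big)=\Big(1-\frac1Q\Big)Q^{-1/(Q-1)}.\tag{1}$$
In particular, $A(2)=1/4$.

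## 3 Revisiting the Hardness of Parameter Estimation

Sections 3.1 and 3.2 give lower bounds for known and hidden sources. Section 3.3 transfers the latter to history reconstruction, and Section 3.4 limits further improvement. The construction is in Appendix A, and all proofs are in Appendix B.

### 3.1 A Known Source

**Theorem 1 (One waiting time).** *Under Assumption 1, fix $L>1$ and $0<\epsilon<1/2$. There are SI instances on connected graphs, with $n\to\infty$, $T=4$, one known source, and range $[\lambda_0,L\lambda_0]$ where $\lambda_0\to0$, such that:*

*(a) Some estimator has relative error at most $n^{-1/2+\epsilon}$ with probability $1-o(1)$, uniformly over the range.*

*(b) There is a randomized map $\mathrm{Sim}$, independent of $r\in[1,L]$, such that the snapshot at rate $r\lambda_0$ is $\epsilon$-indistinguishable from $\mathrm{Sim}(E/r)$.*

The idea is to publish an accurate measurement of $\lambda$ while encrypting its unit. The graph contains large groups of output nodes. A node in group $j$ stays susceptible with probability
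$$\exp\big(-\lambda(U+B+wc_j)\big).$$
Here $w$ is a random integer generated by the diffusion, and the bits $c_j$ encode $w$. Comparing groups reveals the bits and the product $\lambda w$. An unbounded observer decodes $w$ and divides. An efficient observer cannot decode, and the distribution of $\lambda w$ is almost independent of $\lambda$.

The function $wc_j$ is not monotone, so the diffusion cannot compute it directly. We make it monotone by adding an offset $B$ that is *the same for every group*. The offset cancels in comparisons, and a single random mask $U$ conceals its value. Only the common level $\lambda(U+B)$ remains informative. A steep choice of mask reduces its information to that of one waiting time.

**Corollary 2 (Success probability).** *Under Assumption 1, on the instances of Theorem 1, every efficient estimator for Problem 1 succeeds with probability at most*
$$A(Q)+\frac2{\ln L}+\epsilon+o(1)$$
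*when $\ln\lambda$ is uniform on $[\ln\lambda_0,\ln(L\lambda_0)]$. The same bound therefore holds at some rate in the range.*

### 3.2 A Hidden Source

The parameter estimator of [1] models the sources as a uniformly random set of a given size. Already for size one, the remaining information can be made arbitrarily small.

**Theorem 3 (Almost no usable information).** *Under Assumption 1, fix $L>1$ and $0<\epsilon<1/2$. There are instances as in Theorem 1, but with one uniformly random source, for which (a) holds and the snapshot is $\epsilon$-indistinguishable from a distribution that does not depend on $\lambda$. Under the prior of Corollary 2, every efficient estimator succeeds with probability at most $\ln Q/\ln L+\epsilon+o(1)$.*

For $Q\le L$, an estimator that ignores the snapshot already achieves $\ln Q/\ln L$.

### 3.3 Consequence for History Reconstruction

For estimates $\widehat h_u\in[0,T+1]$, define the *loss* as $\frac1n\mathbb E\sum_u(\widehat h_u-h_u)^2$. Under the SI model, this is a rescaling of the expected squared NRMSE of [1].

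**Theorem 4 (Cost of an unknown rate).** *Under Assumption 1, fix $\alpha>0$. There are SI instances with $T=4$, one uniformly random source and two candidate rates such that, for large $n$:*

*(i) Given the rate, a constant prediction has loss at most $\alpha$.*

*(ii) Without the rate, some procedure has loss at most $\alpha$ at both rates.*

*(iii) Without the rate, every efficient procedure has loss at least $1-\alpha$ at one of them.*

The proof also shows that the blind guess $\widehat h_u=3$ has loss $1+o(1)$. On these instances, no efficient method substantially improves on that guess at both rates, whichever formulation it uses.

### 3.4 Barriers to Further Improvement

**Proposition 5.** *For any SI instance and rates $\lambda<\lambda'$, let $\tau$ be the total variation distance between the two snapshot laws. Then (i) $\tau\le\frac12\sqrt n\ln(\lambda'/\lambda)$, and (ii) some threshold on the number of infected nodes distinguishes the laws with advantage at least $\tau/n$.*

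By (i), relative error $o(n^{-1/2})$ is impossible in Theorem 1(a). The proof applies even if the complete history is observed. By (ii), the advantage in Theorem 3 cannot be made cryptographically negligible. We next show that the constant $A(Q)$ cannot be lowered either.

## 4 Proposed Method: TALLY

### 4.1 Ranking Snapshots

Order snapshots by their number of infected nodes, breaking ties lexicographically. Write $\preceq$ for this total order, and define
$$F_\lambda(\boldsymbol y):=P_\lambda[\boldsymbol y_T\preceq\boldsymbol y],\qquad F^-_\lambda(\boldsymbol y):=P_\lambda[\boldsymbol y_T\prec\boldsymbol y].$$
A classical inequality of reliability theory [3, 4] forces these ranks to fall quickly as the rate grows.

**Lemma 6.** *Under the SI model with known sources, for every $\boldsymbol y$ and $\gamma\ge1$,*
$$F_{\gamma\lambda}(\boldsymbol y)\le F_\lambda(\boldsymbol y)^\gamma,\qquad F^-_{\gamma\lambda}(\boldsymbol y)\le F^-_\lambda(\boldsymbol y)^\gamma.$$

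The tail probability of an exponential waiting time satisfies this relation with equality. This suggests locating the rate at which the observed snapshot has a prescribed rank.

### 4.2 An Estimator with Optimal Success Probability

Given $Q>1$ and $\epsilon\in(0,1)$, choose $1<Q_1<Q_2<Q$ with $A(Q_1)\ge A(Q)-\epsilon/2$. Choose $p\in(0,1)$ with $p-p^{Q_1}=A(Q_1)$. Finally, choose $0<\delta\le\epsilon/2$ so small that
$$(1+\delta)Q_2\le Q,\qquad\frac{1+\delta}{1-\delta}<Q_2,\qquad(p+3\delta)^{Q_2}\le p^{Q_1}-\delta.\tag{2}$$

> **Algorithm 1: TALLY**
>
> **Input:** an instance with known sources and a snapshot $\boldsymbol y$.
>
> 1. Form a geometric grid $\lambda_-=\mu_0<\dots<\mu_I=\lambda_+$, with the least $I$ for which consecutive ratios are at most $1+\delta$.
> 2. At each $\mu_i$, simulate $\lceil\delta^{-2}\ln(2(I+1)/\delta)\rceil$ independent snapshots. Let $\widehat F_i$ be the fraction that are $\prec\boldsymbol y$.
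> 3. Return the largest $\mu_i$ with $\widehat F_i>p+\delta$, or $\lambda_-$ if there is none.

**Theorem 7 (Matching upper bound).** *On every $\delta$-estimable SI instance with known sources, and at every rate in its range, TALLY succeeds with probability at least $A(Q)-\epsilon$.*

For every fixed $\delta$, the instances of Theorem 1 are $\delta$-estimable once $n$ is large. Under Assumption 1, Corollary 2 and Theorem 7 therefore identify $A(Q)$ as the exact threshold for efficient estimation on accurately estimable instances with known sources.

### 4.3 Complexity Analysis

Count one Bernoulli draw as one operation. A simulation costs $O(T(n+m))$, and a comparison costs $O(n)$. For fixed $Q$ and $\epsilon$, TALLY runs in time $O(T(n+m)\Lambda\log\Lambda)$, where $\Lambda:=2+\ln(\lambda_+/\lambda_-)$.

## 5 Related Work

**Inference for graph diffusion.** The closest result is Theorem 2 of [1]. Our lower bounds use a stronger complexity assumption. In exchange, they concern the true rate, arbitrary constant ratios and a single source. Worst-case hardness is also known for infection probabilities [5] and maximum-likelihood network reconstruction [6]. Baek et al. [7] prove statistical lower bounds for learning compartmental models, and Clum and Mixon [8] estimate SIR parameters from early infections. Ghio et al. [9] study Bayesian reconstruction on random networks. Göktürk [10] recently observed that fixed rates can replace fitted ones on standard two-snapshot benchmarks. Theorem 4 shows that, for single snapshots on general graphs, the rate can be essential.

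**Monotonicity and cryptography.** Lemma 6 is an instance of the inequality behind the increasing-failure-rate-average theorem of Birnbaum, Esary and Marshall [3]; see also [4]. Aldous [11] uses monotonicity to study concentration of first-passage times on arbitrary graphs. Using cryptography to separate efficient from unrestricted learning goes back at least to work on computational sample complexity [12]. Our encoding of a bit is the standard pair of distributions that are statistically far but computationally indistinguishable [13]. Goldreich and Izsak [14] show that pseudorandom generators cannot be monotone, and Dachman-Soled et al. [15] prove nearly optimal cryptographic hardness of learning monotone functions. We likewise show that the advantage forced by monotonicity is the best available. The new ingredients are the common offset, its mask, and their realization by a homogeneous diffusion.

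## 6 Conclusion

We have determined, assuming local pseudorandom generators, the worst-case computational cost of interval estimation for the SI infection rate from one snapshot. With known sources and an accurately estimable rate, efficient methods can guarantee the performance of one exponential waiting time and no more. With a uniformly random source, they may do almost no better than a blind guess, and this failure can carry over to the reconstructed history.

## Appendix A: The Hard Instances

We first define an ideal experiment and then build a graph that realizes it.

### A.1 Parameters

Fix $L$, $\epsilon$ and a positive integer $H$. Theorem 1 uses $H=1$, and Theorem 3 uses a large $H$ depending only on $L$ and $\epsilon$. Choose:

- $K\ge1$ with $1-L^{-1/K}\le\epsilon/4$;
- $\zeta\in(0,1)$ with $LH\zeta+e^{-1/\zeta}\le\epsilon/4$;
- a $C^1$ function $\varphi:[0,\infty)\to(0,\infty)$ with bounded, strictly negative derivative, such that $\inf\varphi>0$ and $\varphi(x)=x^{-K}$ on $[\zeta,1/\zeta]$;
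- $b:=5d+24$ and an integer $D$ with $\epsilon(2D+10)\ge b+9$, so that $D>b+4$.

Let $\kappa\to\infty$ through powers of two. Put $\lambda_0:=\kappa^{-D}$ and $\lambda=r\lambda_0$. Implicit constants may depend on the choices above. All estimates are uniform in $r\in[1,L]$.

### A.2 The Ideal Experiment

**Cells and registers.** Draw a *type* $\rho\in\{1,\dots,H\}$ with probability proportional to $1/\rho$. A *cell* is a random bit, either lit or unlit. Cells are independent given $\rho$, and one *special* cell is always lit.

The other cells are partitioned into ordered lists called *registers*. The value of a register is the number of unlit cells before its first lit cell, or its length if none is lit. There are two kinds.

- The *mask register* has $\kappa^8$ cells, each unlit with probability $\exp(-r\rho\kappa^{-7})$. Its value can be written as
$$X_*=\min\{\lfloor\kappa^7V\rfloor,\kappa^8\},\qquad V:=E/(r\rho).\tag{3}$$
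- Each *ordinary register* has $M:=\kappa^5$ cells, each unlit with probability $\exp(-r\kappa^{-4})$. These registers are independent of $(\rho,V)$.

An ordinary value $X$ is a geometric variable capped at $M$. Its probabilities decrease on $\{0,\dots,M-1\}$, so
$$\mathrm{TV}(X,X+1)\le P[X=0]+P[X=M]=O(\kappa^{-4}).\tag{4}$$

The ordinary registers comprise a *unit register* $X_{\mathrm{un}}$, *smoothing registers* $X_0,\dots,X_{J-1}$ with $2^J=\kappa^{D-6}$, and $O(\kappa^3)$ *coin registers*. The parities of the coin registers are called *coins*. By (4), each coin has bias $O(\kappa^{-4})$. The coins are therefore jointly within total variation $O(1/\kappa)$ of independent fair bits.

**The unit and its encoding.** Put $W:=\kappa^{D-b}$. Use $\log_2W$ coins as the binary digits of an integer $w'\in[0,W)$, and set
$$w:=W(X_{\mathrm{un}}+1)+w'.$$
Then $W\le w<W(M+2)<2^\kappa$ for large $\kappa$. Since $W$ is a power of two, each binary digit of $w$ depends on at most one register.

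Encode each of the $\kappa$ digits of $w$ by $\kappa$ blocks. For each block, take fresh coins $x\in\{0,1\}^\kappa$ and $z\in\{0,1\}^{\kappa+1}$. The block equals $G_\kappa(x)$ if the digit is $0$, and equals $z$ otherwise.

List all bits of all blocks as $c_2,\dots,c_q$, and put $c_0:=0$ and $c_1:=1$. Thus $q=O(\kappa^3)$, and each $c_j$ depends on at most $d+2$ registers.

**The common offset.** A *clause* is the indicator that some cell in a specified nonempty set is lit. The constant $1$ is the clause of the special cell. A *coverage function* is a sum of clauses, with repetitions allowed. Its *weight* is the number of summands, which also bounds its value.

**Lemma 8.** *(i) A nonincreasing function $f$ of one register, with nonnegative integer values, is a coverage function of weight $f(0)$. (ii) For fixed $k$, a Boolean function of $k$ ordinary registers is a difference of two coverage functions of weight $O(M^k)$.*

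*Proof.* For a register $X$ of length $M'$ and $1\le t\le M'$, the indicator $\mathbf 1[X<t]$ is the clause of its first $t$ cells. Part (i) follows from
$$f(X)=f(M')+\sum_{t=1}^{M'}\big(f(t-1)-f(t)\big)\mathbf 1[X<t].$$

For (ii), write the function as a sum of at most $(M+1)^k$ products of indicators $\mathbf 1[X=t]$. Substitute $\mathbf 1[X=t]=\mathbf 1[X\ge t]-\mathbf 1[X\ge t+1]$ and expand. Each nonzero product asserts that all cells in some set are unlit. It therefore equals $1$, or $1$ minus a clause. Collect the positive and negative terms. ∎

Expand $w$ in binary, and apply Lemma 8(ii) to the product of each digit with $c_j$, taking $k=d+3$. The place values of the digits that can be nonzero sum to $O(WM)$. We obtain
$$wc_j=f_j^+-f_j^-,$$
where $f_j^\pm$ are coverage functions of weight $O(WM^{d+4})=O(\kappa^{D-4})$. They depend only on the unit and coin registers. Define
$$B:=\sum_{j=0}^qf_j^-,\qquad Z:=\sum_{i<J}2^i(M-X_i),\qquad U:=\big\lceil\kappa^D\varphi(\kappa^{-7}X_*)\big\rceil+Z.$$
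Both $B$ and $Z$ are $O(\kappa^{D-1})$. By Lemma 8(i),
$$g_j:=U+f_j^++\sum_{i\ne j}f_i^-=U+B+wc_j\tag{5}$$
is a coverage function of weight $O(\kappa^D)$. Since $\inf\varphi>0$, all values $\lambda g_j$ lie in a fixed compact subset of $(0,\infty)$.

**The ideal snapshot.** There are output groups $O_0,\dots,O_q$, each with $\kappa^{2D-4}$ nodes. Given the cells, each node of $O_j$ is independently susceptible with probability $e^{-\lambda g_j}$. All other nodes of the graph below are infected.

### A.3 The Graph

Put $N:=\kappa^{2D+1}$. The nodes are arranged in five levels.

| Level | Nodes |
|---|---|
| 0 | A *pool* with $\kappa^{2D+10}H!/\rho$ nodes of each type $\rho$ |
| 1 | One set per cell, of size $\lceil\kappa^{2D}/L\rceil$ (special), $H\kappa^{D-7}$ (mask) or $\kappa^{D-4}$ (ordinary) |
| 2 | One *amplifier* of $N$ nodes per cell |
| 3 | One *clause node* per summand of each $g_j$, and a *flood set* of $N$ nodes |
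| 4 | The groups $O_0,\dots,O_q$ |

We identify a cell with its node set. The edges are as follows.

1. A pool node of type $\rho$ is joined to all nodes of the special and ordinary cells, and to the first $\rho\kappa^{D-7}$ nodes of each mask cell.
2. Each cell is completely joined to its own amplifier and to the amplifier of the special cell.
3. A clause node of $g_j$ is joined to all nodes in the amplifiers of its cells, and to all of $O_j$.
4. The flood set is completely joined to all amplifiers and all clause nodes.

The graph is connected. There are $O(\kappa^8)$ cells, so $O(\kappa^{2D+9})$ nodes lie outside the pool and $n=\Theta(\kappa^{2D+10})$.

We take $T=4$. For Theorem 1, $H=1$ and the source is a fixed pool node. For Theorem 3, the source is uniform over all nodes.

**Lemma 9.** *In both cases, the SI snapshot is within total variation $O(1/\kappa)$ of the ideal snapshot.*

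*Proof.* The source lies in the pool with probability $1-O(1/\kappa)$. Condition on this event, and call a cell lit if one of its nodes is infected at time $1$. The source's type and the nonspecial cells then have exactly the ideal law.

Every edge changes the level by at most one. A node at level $t$ thus cannot be infected before time $t$. If it is infected at time $t\ge1$, the infection comes from level $t-1$. Consequently, the amplifier of an unlit nonspecial cell is entirely susceptible at time $2$. Provided the special cell is lit, every node of a false clause is therefore susceptible at time $3$.

For large $\kappa$, we have $\beta\ge\lambda_0/2$. A node with at least $\beta N/2$ infected neighbors then escapes infection in the next step with probability at most $e^{-\lambda\beta N/2}\le e^{-\kappa/4}$. Chernoff and union bounds give all of the following with probability $1-e^{-\Omega(\kappa)}$.

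- At time $1$, the special cell is lit.
- At time $2$, the amplifier of each lit cell has at least $\beta N/2$ infected nodes.
- At time $3$, all cell nodes, the flood set and all nodes of true clauses are infected.
- At time $4$, all amplifiers and clause nodes are infected, since they are joined to the flood set. So is the pool, since it is joined to the special cell.

On the first three events, each node of $O_j$ has exactly $g_j$ infected neighbors at time $3$. Its last transition is then the ideal one, independently of the other output nodes. The last two events give the required state of all remaining nodes. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 1

We prove two lemmas for general $H$. By Lemma 9, we may work with the ideal snapshot.

**Lemma 10 (Decoding).** *Some estimator has relative error at most $n^{-1/2+\epsilon}$ with probability $1-O(1/\kappa)$.*

*Proof.* By Hoeffding's inequality, the susceptible fraction of $O_j$ is within $\kappa^{5/2-D}$ of $e^{-\lambda g_j}$, except with probability $2e^{-2\kappa}$. Let $\widehat\theta_j$ be the negative logarithm of this fraction. Since $\lambda g_j$ is bounded, with probability $1-e^{-\Omega(\kappa)}$ we have $|\widehat\theta_j-\lambda g_j|\le\kappa^{3-D}$ for every $j$. By (5),
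$$|\widehat\theta_j-\widehat\theta_0-\lambda wc_j|\le2\kappa^{3-D}.$$
Now $\lambda w\ge\kappa^{-b}$ and $D>b+4$. Comparing $\widehat\theta_j-\widehat\theta_0$ with $\kappa^{-b}/2$ therefore recovers every $c_j$.

Declare a digit of $w$ to be $0$ exactly when all its $\kappa$ blocks lie in the image of $G_\kappa$. That image contains at most half of all strings. With fair coins, this recovers $w$ except with probability $\kappa2^{-\kappa}$. The actual coins add $O(1/\kappa)$ to this probability.

Return $(\widehat\theta_1-\widehat\theta_0)/w$. Its relative error is at most $2\kappa^{b+3-D}$. By the choice of $D$,
$$n^{-1/2+\epsilon}=\Theta\big(\kappa^{-D-5+\epsilon(2D+10)}\big)=\Omega(\kappa^{b+4-D}),$$
which is larger for large $\kappa$. ∎

Let $\mathrm{Out}(\theta,\Gamma,c)$ be the random snapshot in which nodes of $O_j$ are independently susceptible with probability $e^{-\theta-\Gamma c_j}$, and all other nodes are infected. Define
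$$\mathrm{Sim}(v):=\mathrm{Out}\big(v^{-K},\ \kappa^{4-b}E',\ \widetilde c\big).$$
Here $E'$ is a fresh exponential variable of mean $1$, $\widetilde c_0=0$, $\widetilde c_1=1$, and the other $\widetilde c_j$ are fresh fair bits. This map does not depend on $r$.

**Lemma 11 (Simulation).** *Under Assumption 1, the snapshot is $(\epsilon/2)$-indistinguishable from $\mathrm{Sim}(V)$.*

*Proof.* We transform the ideal snapshot in five steps.

**Step 1: Remove integrality.** Take independent uniform variables $u,u'$ on $[0,1)$, and set
$$\theta:=\lambda(U+B+u),\qquad\Gamma:=\lambda(w+u').$$
Then $|\theta+\Gamma c_j-\lambda g_j|\le2\lambda$. All relevant Bernoulli parameters are bounded away from $0$ and $1$. Given the cells and $u,u'$, the Kullback–Leibler divergence between the ideal snapshot and $\mathrm{Out}(\theta,\Gamma,c)$ is thus
$$O(q\kappa^{2D-4}\lambda^2)=O(1/\kappa).$$
By Pinsker's inequality, passing to $\mathrm{Out}(\theta,\Gamma,c)$ costs $o(1)$ in total variation.

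**Step 2: Conceal the offset.** Condition on $u'$ and on the unit and coin registers. This fixes $B$, $\Gamma$ and $c$, and leaves the joint law of $V$, $Z$ and $u$ unchanged.

Let $0\le s<2^J$ be an integer. Adding $s$ to $Z$ amounts to subtracting the $i$th binary digit of $s$ from each $X_i$. By (4),
$$\mathrm{TV}(Z+s,Z)=O(J\kappa^{-4})=o(1).$$
Averaging over $s$, we may replace $u$ by a uniform variable on $[0,2^J)$ at cost $o(1)$. We then have
$$\theta/r=\lambda_0\big\lceil\kappa^D\varphi(\kappa^{-7}X_*)\big\rceil+\lambda_0(Z+B)+\Upsilon,$$
where $\Upsilon$ is uniform on $[0,\kappa^{-6})$ and independent of everything else.

The event $V<\kappa$ has probability at least $1-e^{-\kappa}$. On it, (3) and the Lipschitz property of $\varphi$ show that the first term is $\varphi(V)+O(\kappa^{-7})$. Shifting $\Upsilon$ by $O(\kappa^{-7})$ changes its law by $O(1/\kappa)$. We may therefore replace the first term by $\varphi(V)$ at cost $o(1)$.

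The remaining summand $\lambda_0(Z+B)+\Upsilon$ is independent of $V$ and is always $O(1/\kappa)$. The variable $\varphi(V)$ has a density, because $\varphi'<0$. This density does not depend on $\kappa$. It is $L^1$-continuous in $r$, since the law of $V$ is continuous in total variation. For $r\in[1,L]$, these densities thus form a compact subset of $L^1$, on which translation is uniformly continuous. Deleting the remaining summand therefore costs $o(1)$.

All these bounds are uniform in the conditioning. We have replaced $\theta$ by $r\varphi(V)$, which is independent of $(\Gamma,c)$.

**Step 3: Absorb the factor $r$.** The choice of $\zeta$ gives $P[V\notin[\zeta,1/\zeta]]\le\epsilon/4$. Outside that event,
$$r\varphi(V)=(r^{-1/K}V)^{-K}.$$
For $\gamma\ge1$, the density of $E$ is at least $1/\gamma$ times that of $E/\gamma$. Hence $\mathrm{TV}(E/\gamma,E)\le1-1/\gamma$, and so
$$\mathrm{TV}(r^{-1/K}V,V)\le1-L^{-1/K}\le\epsilon/4.$$
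We may thus replace $\theta$ by $V^{-K}$ at total cost $\epsilon/2$.

**Step 4: Replace the encoding.** Since $B$ has been removed, the coin registers now enter only through their parities. Replace the coins by fair bits at cost $O(1/\kappa)$.

Condition on $V$, $w$ and $u'$. The blocks are now independent, and each is either uniform or the image under $G_\kappa$ of a uniform string. Replace the latter blocks by uniform strings, one at a time.

To bound each replacement, generate the state of each output node from its own uniform random number. Fix these numbers and all other blocks. Each state is then either constant or equal to one bit of the block being replaced. A polynomial-size test on the snapshot thus becomes a circuit of size polynomial in $\kappa$ on that block. By Assumption 1, the at most $\kappa^2$ replacements change its acceptance probability by $o(1)$. This is uniform in all fixed values, because the assumption covers nonuniform circuits.

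We have replaced $c$ by $\widetilde c$, which is independent of $(V,\Gamma)$.

**Step 5: Replace the measurement.** Put $\eta:=r\kappa^{-4}$. With fair coins, $u'':=(w'+u')/W$ is uniform on $[0,1)$ and independent of $X_{\mathrm{un}}$. Moreover,
$$\kappa^{b-4}\Gamma=\eta(X_{\mathrm{un}}+1+u'').$$
For $0\le t<M$, its density at $x\in[\eta(t+1),\eta(t+2))$ is
$$\frac{1-e^{-\eta}}{\eta}e^{-\eta t}=(1+O(\eta))e^{-x}.$$
These intervals cover $[\eta,\kappa)$, so $\mathrm{TV}(\Gamma,\kappa^{4-b}E')=o(1)$. The variables $V$, $\Gamma$ and $\widetilde c$ are independent, and this last replacement gives $\mathrm{Sim}(V)$. ∎

For $H=1$, we have $V=E/r$. Lemmas 10 and 11 then give parts (a) and (b) of Theorem 1. ∎

### B.2 Proof of Corollary 2

For fixed $r$, success of an efficient estimator can be tested by a polynomial-size circuit with the two thresholds built in. By Theorem 1(b), replacing the snapshot by $\mathrm{Sim}(E/r)$ changes the success probability by at most $\epsilon+o(1)$. It remains to bound an arbitrary randomized estimator of $r$ that sees $x=E/r$.

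The prior density of $r$ is $1/(r\ln L)$, so the joint density of $(r,x)$ is $e^{-rx}/\ln L$. For any output $\ell>0$,
$$\int_{[\ell,Q\ell]\cap[1,L]}e^{-rx}\,dr\le\min\Big\{L,\ \frac{A(Q)}x,\ \frac{e^{-x}}x\Big\}.$$
Integrate these three bounds over $(0,1/L]$, $[1/L,1]$ and $[1,\infty)$, respectively. The success probability is at most $(1+A(Q)\ln L+1)/\ln L$. ∎

### B.3 Proof of Theorem 3

Lemma 10 gives (a). By Lemma 11, it suffices to choose $H$ so that the law of $V$ at any $r\in[1,L]$ is within total variation $\epsilon/2$ of its law at $r=1$.

Put $S_H:=\sum_{\rho\le H}1/\rho$. The density of $V$ is
$$p_r(x)=\frac r{S_H}\sum_{\rho=1}^He^{-r\rho x}=\frac1{xS_H}\cdot(1-e^{-Hrx})\cdot\frac{rx}{e^{rx}-1}.$$
As $H\to\infty$, the last two factors tend to $1$ uniformly for $r\in[1,L]$ and $x\in[(\ln H)/H,\,1/\ln H]$. The integral of $1/(xS_H)$ over this interval is
$$\frac{\ln H-2\ln\ln H}{S_H}\longrightarrow1.$$
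Thus $\int\min\{p_r,p_1\}\to1$ uniformly in $r$, and a large constant $H$ suffices.

Finally, an interval of ratio $Q$ chosen independently of $r$ contains $r$ with prior probability at most $\ln Q/\ln L$. The first paragraph of B.2 transfers this bound to efficient estimators, with additional error $\epsilon+o(1)$. ∎

### B.4 Proof of Theorem 4

Use the instances of Theorem 3 with $r\in\{1,L\}$. The constants $L$ and $\epsilon$ are chosen below. Condition on a source in the pool, and let $v$ be any other pool node.

The nodes $v$ and the source have $(1+o(1))\kappa^{2D}/L$ common neighbors, because the nonspecial cells contain only $O(\kappa^{D+4})$ nodes in total. Up to time $2$, only the source can infect cell nodes. At time $t\in\{1,2\}$, node $v$ therefore has $(t+o(1))r\kappa^D/L$ infected neighbors, with probability $1-o(1)$. It follows that
$$P[h_v>2]=e^{-r^2/L}+o(1),\qquad P[h_v>3]=e^{-3r^2/L}+o(1).$$
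Also, $h_v\in\{2,3,4\}$ with probability $1-o(1)$, by Lemma 9.

The pool contains a $1-o(1)$ fraction of the nodes. Apart from an expected fraction at most $3/L+o(1)$, all hitting times thus equal $4$ when $r=1$ and equal $2$ when $r=L$.

Squared errors are at most $25$. The corresponding constant prediction has loss at most $75/L+o(1)$, which gives (i) for large $L$. Lemma 10 identifies the rate with probability $1-o(1)$, which gives (ii). The prediction $3$ has loss at most $1+o(1)$.

For an efficient procedure, put $R_t:=\frac1n\sum_u(\widehat h_u-t)^2$. Pointwise, $R_2+R_4\ge2$ and $0\le R_2\le9$. The two snapshot laws are $2\epsilon$-indistinguishable. Integrating over threshold tests on $R_2$ gives
$$|\mathbb E_{r=L}R_2-\mathbb E_{r=1}R_2|\le18\epsilon+o(1).$$
The sum of the two losses is therefore at least
$$\mathbb E_{r=1}R_4+\mathbb E_{r=L}R_2-\frac{150}L-o(1)\ \ge\ 2-18\epsilon-\frac{150}L-o(1).$$
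Choosing $9\epsilon+75/L<\alpha$ gives (iii). ∎

### B.5 Proof of Proposition 5

(i) Consider a susceptible node with $k\ge1$ infected neighbors, and put $x=\lambda k$. Its next transition has conditional Fisher information, with respect to $\ln\lambda$, equal to
$$\frac{x^2e^{-x}}{1-e^{-x}}\le1-e^{-x}.$$
The inequality is $x\le2\sinh(x/2)$, and its right side is the node's conditional probability of infection.

Conditional Fisher informations add, and each node is infected at most once. The complete history therefore has Fisher information at most $n$. By Cauchy–Schwarz, the derivative of its law with respect to $\ln\lambda$ has $\ell^1$ norm at most $\sqrt n$. Integration proves the bound for histories, and hence for snapshots.

(ii) Use the same sources at both rates, and the same uniform random number for each transmission attempt. The infected sets then satisfy $\mathcal I\subseteq\mathcal I'$. Hence
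$$\tau\le P[\mathcal I\ne\mathcal I']\le\mathbb E\big[|\mathcal I'|-|\mathcal I|\big]=\sum_{k=1}^n\big(P[|\mathcal I'|\ge k]-P[|\mathcal I|\ge k]\big).$$
Some summand is at least $\tau/n$. ∎

### B.6 Proof of Lemma 6

We recall the standard argument [3, 4]. Assign an independent transmission attempt to each ordered pair of neighbors and each time. Each attempt fails with probability $\sigma=e^{-\lambda}$. With known sources, these attempts determine the snapshot. Both events in the lemma are preserved when a success is changed to a failure.

Let $\pi(\sigma)$ be the probability of any event with this property. We show that $\pi(\sigma^\gamma)\le\pi(\sigma)^\gamma$ by induction on the number of attempts. With no attempts, $\pi$ is $0$ or $1$.

Otherwise, let $x\ge z$ be the conditional probabilities of the event at parameter $\sigma$, given that the last attempt fails or succeeds, respectively. By induction,
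$$\pi(\sigma^\gamma)\le\sigma^\gamma x^\gamma+(1-\sigma^\gamma)z^\gamma\le\big(\sigma x+(1-\sigma)z\big)^\gamma=\pi(\sigma)^\gamma.$$
For the second inequality, compare the nondecreasing function $t\mapsto(t+(1-\sigma)z)^\gamma-t^\gamma$ at $t=\sigma x$ and $t=\sigma z$. ∎

### B.7 Proof of Theorem 7

Let $\lambda$ be the true rate. We may generate the observed $\boldsymbol y$ from a uniform $\xi\in(0,1)$ by requiring $F^-_\lambda(\boldsymbol y)<\xi\le F_\lambda(\boldsymbol y)$. Thus, with probability at least $p-p^{Q_1}=A(Q_1)$,
$$F^-_\lambda(\boldsymbol y)\le p,\qquad F_\lambda(\boldsymbol y)\ge p^{Q_1}.\tag{6}$$
By Hoeffding's inequality, with probability at least $1-\delta$,
$$|\widehat F_i-F^-_{\mu_i}(\boldsymbol y)|\le\delta\quad\text{for all }i.\tag{7}$$
Both hold with probability at least $A(Q)-\epsilon$. We show that they force the output $\ell$ to satisfy $\ell\le\lambda\le Q\ell$.

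**Lower endpoint.** If no grid point passes the test, then $\ell=\lambda_-\le\lambda$. Otherwise, (6) and (7) give $F^-_\ell(\boldsymbol y)>p\ge F^-_\lambda(\boldsymbol y)$. By Lemma 6, $F^-$ is nonincreasing in the rate, so $\ell<\lambda$.

**Upper endpoint.** Suppose that $\lambda>Q\ell$, and let $\mu$ be the grid point after $\ell$. By (2), $\lambda/\mu\ge Q_2$. Since $\mu$ fails the test, (7) gives $F^-_\mu(\boldsymbol y)\le p+2\delta$. Lemma 6, together with (2) and (6), now yields
$$F_\mu(\boldsymbol y)\ge F_\lambda(\boldsymbol y)^{1/Q_2}\ge p^{Q_1/Q_2}\ge p+3\delta$$
and
$$F^-_\lambda(\boldsymbol y)\le(p+2\delta)^{Q_2}\le p^{Q_1}-\delta.$$
The probability of a snapshot is $F-F^-$. Hence the single snapshot $\boldsymbol y$ has probability at least $\delta$ under both $P_\mu$ and $P_\lambda$.

The estimator $\widehat\lambda$ in the definition of $\delta$-estimability fails with probability less than $\delta$ at each rate. Its value $\widehat\lambda(\boldsymbol y)$ must therefore be within relative error $\delta$ of both $\mu$ and $\lambda$. This gives
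$$\lambda/\mu\le\frac{1+\delta}{1-\delta}<Q_2,$$
a contradiction. ∎

## Appendix C: Limitations & Future Work

Our lower bounds hold for typical snapshots on specially built graphs. These graphs have polynomially large degrees and polynomially small infection rates, and the exponents and constants are large. The bounds therefore do not predict performance on any particular real network. They also rely on Assumption 1, which is not known to follow from $\mathrm P\ne\mathrm{NP}$.

We treat only the SI model. Recovery introduces randomness that does not scale with the infection rate, so the proof of Lemma 6 does not carry over. Recovered nodes also reveal timing information that our construction erases. Finding the corresponding threshold for SIR is a natural next step, as is determining the smallest timespan for which Theorem 1 holds.
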